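# Strongly Stable Implementation of Well-Posed Stabilizing PID Controllers for Systems with State and Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the filtering of the derivative action in PID control of linear systems with multiple state and input delays. For systems with state delays, Appeltans, Niculescu and Michiels showed that, if $BK_dC-I$ is Hurwitz, a fast first-order filter makes a stable loop *strongly stable*, that is, robust against infinitesimal implementation errors. We remove this hypothesis by adapting the filter to the loop. Every well-posed, exponentially stable PID loop can be made strongly stable by a finite-dimensional, time-invariant filter with any sufficiently large cut-off frequency $1/T$. The gains are unchanged and the loss of decay rate is arbitrarily small. The filter can be chosen stable if and only if $\det(I-B_0K_dC)>0$, where $B_0$ is the undelayed input matrix. Otherwise one unstable pole is necessary and sufficient. Without input delays, the filter order is the number of outputs, plus one in an exceptional case. With input delays, order $O(1/T)$ suffices, and for a class of single-output loops we prove a matching lower bound for stable filters with uniformly bounded gain.

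***Keywords:*** PID control, time-delay systems, strong stability, low-pass filters, neutral equations.

***AMS subject classifications:*** 93B35, 93B52, 93C23, 93D15, 34K40.

## 1 Introduction

This paper concerns the implementation of multivariable proportional-integral-derivative (PID) controllers for linear time-invariant systems with discrete delays. A loop with an ideal derivative can be exponentially stable and still be destabilized by an arbitrarily small extra delay, or by an arbitrarily accurate finite difference. The usual remedy is to filter the derivative. Georgiou and Smith [2] examined this remedy for rational plants and observed that the filter may itself cause instability.

Our starting point is the work of Appeltans, Niculescu and Michiels [1], who call a loop *strongly stable* if it tolerates all sufficiently small errors of this kind. Their main result [1, Proposition 4.4] concerns plants with state delays. If the ideal loop is stable and $BK_dC-I$ is Hurwitz, then the filter $1/(1+T\lambda)$ gives strong stability for small $T$. If $BK_dC$ has an eigenvalue with real part above one, this filter is destabilizing for small $T$. They also treat one delay common to all inputs, and they extend the odd number limitation of [7] to PID control.

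Later work has analyzed and tuned given approximations of the derivative. Michiels [6] showed that, for neutral equations with several delays, the spectral abscissa of the filtered equation need not tend to the unfiltered one. Torres-García and Michiels [11] optimize the constant of a first-order filter together with the gains. Liu, Wu and Zhang [5] obtain a spectral criterion for sampled backward differences. These results leave open which stabilizing PID controllers can be implemented with *some* filter, and how large that filter must be.

We answer the first question for all well-posed loops with state and input delays, and we give order bounds for the second. Let $p$ be the number of outputs, $B_0$ the undelayed input matrix, and $\delta=\det(I-B_0K_dC)\neq0$. If the ideal loop is exponentially stable, then the following hold (Theorem 4.6 and Propositions 3.1–3.3).

- Some rational filter with arbitrarily large cut-off frequency gives strong stability. No further condition on $K_d$ is needed.
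- A stable filter exists exactly when $\delta>0$, so the odd number limitation is the only obstruction. If $\delta<0$, one unstable pole suffices.
- Without input delays, order $p$ suffices, or $p+1$ in one exceptional case. These orders are minimal among low-pass families (Definition 2.2) with at most one unstable pole.
- With input delays, order $O(1/T)$ suffices. For stable low-pass families this rate is optimal in the worst case.

Several ingredients come from elsewhere. The parity obstruction is the one in [1, 7], and it is related to the parity interlacing property [15]. Unstable controllers were used against odd number limitations by Pyragas [8], and matrix-valued washout filters by Hassouneh, Lee and Abed [4]. We use a matrix factorization of Sourour [10] and Treil's theorem on the stable rank of $H^\infty$ [12]. The latter was applied to multivariable stabilization by Quadrat [9], and a scalar version with real coefficients is due to Wick [14]. Here the controller must in addition approximate a given PID law and have controlled finite order. We achieve this by confining the correction to a frequency band.

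Section 2 describes the set-up. Section 3 gives conditions under which whole classes of filters fail. Section 4 proves the main theorem and illustrates it. Section 5 summarizes the design steps, and Section 6 contains concluding remarks.

## 2 Problem statement

We consider the system

$$
\dot x(t)=\sum_{k=0}^K\big(A_kx(t-\tau_k)+B_ku(t-\tau_k)\big),\qquad y(t)=Cx(t), \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $0=\tau_0<\tau_1<\dots<\tau_K$. All matrices are real and any of them may vanish. The setting of [1, Proposition 4.4] is $B_1=\dots=B_K=0$. The ideal control law is

$$
u(t)=K_py(t)+K_d\dot y(t)+K_i\int_0^ty(s)\,ds. \tag{2}
$$

Following [1], we write $K_i=U_iV_i$ with $U_i\in\mathbb R^{m\times q}$, $V_i\in\mathbb R^{q\times p}$ and $q=\operatorname{rank}K_i$. Put $A(\lambda)=\sum_kA_ke^{-\lambda\tau_k}$, $B(\lambda)=\sum_kB_ke^{-\lambda\tau_k}$ and

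$$
\mathcal A(\lambda)=\begin{bmatrix}A(\lambda)+B(\lambda)K_pC&B(\lambda)U_i\\V_iC&0\end{bmatrix},\quad
\mathcal B(\lambda)=\begin{bmatrix}B(\lambda)K_d\\0\end{bmatrix},\quad
\mathcal C=\begin{bmatrix}C&0\end{bmatrix}.
$$

The characteristic function of (1)–(2) is

$$
H_0(\lambda)=\det\big(\lambda(I-\mathcal B(\lambda)\mathcal C)-\mathcal A(\lambda)\big).
$$

As in [1], exponential stability means that the real parts of the characteristic roots have a negative supremum. The behavior at high frequencies depends on

$$
M(\lambda)=\mathcal C\mathcal B(\lambda)=CB(\lambda)K_d,\qquad M_0=CB_0K_d,\qquad \delta=\det(I_p-M_0)=\det(I_n-B_0K_dC).
$$

The following assumption is in force throughout.

**Assumption 2.1.** The ideal loop is well-posed, $\delta\ne0$, and exponentially stable, $\alpha_0:=\sup\{\Re\lambda:H_0(\lambda)=0\}<0$.

Well-posedness says that the closed-loop equation can be solved for $\dot x(t)$. It follows from the Hurwitz hypothesis of [1].

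A *filter* of order $\nu$ is a real system

$$
\dot\xi=A_f\xi+B_f\dot y,\qquad \zeta=C_f\xi,\qquad \xi\in\mathbb R^\nu,
$$

with $A_f$ invertible, whose transfer function $F(\lambda)=C_f(\lambda I-A_f)^{-1}B_f$ satisfies $F(0)=I_p$. This forces $\nu\ge p$. Its *poles* are the roots of $d_F(\lambda)=\det(\lambda I-A_f)$, and it is *stable* if $A_f$ is Hurwitz.

The filtered loop is obtained by replacing $\dot y$ with $\zeta$ in (2). This requires no differentiator, since one can implement $\dot w=A_fw+B_fy$ and $\zeta=C_f(A_fw+B_fy)$. The characteristic function becomes

$$
H_F(\lambda)=\det\begin{bmatrix}\lambda I-\mathcal A&-\lambda\mathcal BC_f\\-B_f\mathcal C&\lambda I-A_f\end{bmatrix}
=d_F(\lambda)\det\big(\lambda(I-\mathcal BF\mathcal C)-\mathcal A\big). \tag{3}
$$

**Definition 2.2.** Filters $F_T$, defined for small $T>0$, form a *low-pass family* with cut-off frequency $1/T$ if there is a constant $\kappa$, independent of $T$, such that

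$$
\|F_T(\jmath\omega)-I\|\le\kappa T|\omega|,\qquad \|F_T(\jmath\omega)\|\le\frac{\kappa}{|1+\jmath T\omega|}\qquad(\omega\in\mathbb R). \tag{4}
$$

The filter of [1] satisfies (4) with $\kappa=1$. If $\Phi$ is any filter without imaginary poles, then $\Phi(T\lambda)$ is a low-pass family.

We write $\Pi_c=\{\lambda:\Re\lambda>-c\}$. Constants in $O(\cdot)$ are independent of small $T$ and of $\lambda$ in the set under consideration. We also use the classical recurrence property behind almost periodicity:

**(R)** For each $\varepsilon>0$ there is a length $L$ such that every real interval of length $L$ contains an $\omega$ with $\max_k|e^{-\jmath\omega\tau_k}-1|<\varepsilon$.

The next example shows what can be gained by changing the filter.

**Example 2.3.** Take the plant $-\lambda/(\lambda^2-1)$ from [1, Example 2.1] with PD control. Then $M_0=-k_d$ and $H_0(\lambda)=(1+k_d)\lambda^2+k_p\lambda-1$. Every well-posed stabilizing controller has $k_d<-1$, so none satisfies the Hurwitz hypothesis.

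Choose $k_p=k_d=-2$ and $F(\lambda)=1/(1-T\lambda)$. Then

$$
TH_F(\lambda)=T\lambda^3+(1-2T)\lambda^2+(2-T)\lambda+1,
$$

which is Hurwitz for $0<T<(3-\sqrt5)/2$. By Proposition 4.2 below, this loop is strongly stable. $\diamond$

## 3 Losing stability under low-pass filtering

This section gives restrictions on the poles of a stabilizing filter (Section 3.1) and on its order (Section 3.2).

### 3.1 Stable filters

The unstable pole in Example 2.3 cannot be avoided, whatever the order or bandwidth of the filter.

**Proposition 3.1.** *If $\delta<0$ and the filtered loop is exponentially stable, then the filter has a positive real pole.*

*Proof.* The functions $H_0$ and $H_F$ are real and have no roots on $[0,\infty)$. As $\lambda\to+\infty$,

$$
H_0(\lambda)/\lambda^{n+q}\to\delta,\qquad H_F(\lambda)/\lambda^{n+q+\nu}\to1 .
$$

Hence $H_0(0)$ has the sign of $\delta$, and $H_F(0)>0$. Since $H_F(0)=d_F(0)H_0(0)$, the monic polynomial $d_F$ is negative at zero. It therefore has a positive root. $\square$

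The value $H_0(0)$ does not depend on $K_d$. The same sign argument thus shows that $\delta<0$ exactly when the loop with $K_d=0$ has an odd number of roots in the closed right half-plane. This is the condition in [1, Proposition 4.6].

### 3.2 Filters of low order

Call $M_0$ *exceptional* if $p\ge2$ and $M_0=\mu I_p$ with $\mu>1$. In that case, order $p$ is possible only if all filter poles are unstable.

**Proposition 3.2.** *Suppose that $M(\lambda)\equiv M_0$ is exceptional. Let $F_T$ be a low-pass family of order $p$ in which each filter has a pole in the open left half-plane. Then the filtered loop is unstable for all sufficiently small $T$.*

*Proof.* Since $F_T(0)=I$, we can choose coordinates in which $C_f=I$ and $B_f=-A_f=\Lambda_T/T$. Then $F_T(\lambda)=(T\lambda I+\Lambda_T)^{-1}\Lambda_T$.

Letting $\omega\to0$ and $\omega\to\infty$ in (4) gives $\|\Lambda_T^{-1}\|\le\kappa$ and $\|\Lambda_T\|\le\kappa$. If $\ell$ is an eigenvalue of $\Lambda_T$, then (4) at $T\omega=-\Im\ell$ gives $|\Re\ell|\ge|\ell|/\kappa\ge\kappa^{-2}$. Thus every sequence $T\to0$ has a subsequence along which $\Lambda_T\to\Lambda$, where $\Lambda$ has an eigenvalue with positive real part.

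Along this subsequence, (3) gives

$$
T^p(T/s)^{n+q}H_{F_T}(s/T)\to\det\big(sI-(\mu-1)\Lambda\big)
$$

locally uniformly in $\Re s>0$. The limit has a root there. By Hurwitz's theorem, so does $H_{F_T}$ for small $T$ in the subsequence. Hence no sequence of stable loops has $T\to0$. $\square$

With input delays, no fixed order need be enough. The next result applies when a reduction of the derivative gain destabilizes the difference part of the neutral equation.

**Proposition 3.3.** *Suppose that $p=1$, $M_0=0$, and $M(\lambda_*)$ is real and larger than one for some $\lambda_*$ with $\Re\lambda_*>0$. For every $\kappa\geq1$ there are $\kappa_0,\widehat T>0$ with the following property. If $T<\widehat T$ and a stable filter satisfying (4) gives an exponentially stable loop, then its order is at least $\kappa_0/T$.*

*Proof.* Let $F$ be such a filter, of order $\nu$. Apply the maximum principle to $F$ and to $(F-1)/\lambda$. For $\Re\lambda\ge0$ this gives

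$$
|F(\lambda)|\le\kappa,\qquad|F(\lambda)-1|\le\kappa T|\lambda|. \tag{5}
$$

All constants below depend only on the ideal loop and on $\kappa$.

*Step 1: the filter takes destabilizing values on a large set.* Let

$$
\mathcal O=\{1/M(\lambda):\Re\lambda>0,\ M(\lambda)\ne0\}.
$$

This set is open and connected. It is unbounded because $M(\lambda)\to0$ as $\lambda\to+\infty$, and it contains $z_*=1/M(\lambda_*)\in(0,1)$. So $z_*$ lies in the unbounded component of the complement of the compact set $\{|z|\le\kappa\}\setminus\mathcal O$. By Runge's theorem, there is a polynomial $P$ with $P(z_*)=1$ and $|P|<1/2$ on that compact set. Consequently,

$$
\mathcal Z=\{z:|z|\le\kappa,\ |P(z)|\ge1/2\}
$$

is a compact subset of $\mathcal O$.

Let $E=\{\omega\in\mathbb R:F(1+\jmath\omega)\in\mathcal Z\}$, with Lebesgue measure $|E|$. On the positive real axis, $F$ passes from $1$ to $0$. Hence $F(\lambda_1)=z_*$ for some real $\lambda_1$, and (5) gives $\lambda_1\ge(1-z_*)/(\kappa T)$. For small $T$, Poisson's formula for $P\circ F$ on $\Re\lambda>1$ yields

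$$
1=P(F(\lambda_1))\le\frac12+\frac{|E|}{\pi(\lambda_1-1)}\max_{|z|\le\kappa}|P(z)|.
$$

Thus $|E|\ge\eta_0/T$ for a constant $\eta_0>0$.

*Step 2: the filter must vary near each large frequency in $E$.* For $z_0\in\mathcal Z$, choose a closed disc in $\Re\lambda>0$ that is centered at a root of $1-z_0M$ and has no root on its boundary. Replace $z_0$ by a nearby $z$, and translate the disc by $\jmath\omega'$, where $\max_k|e^{-\jmath\omega'\tau_k}-1|$ is small enough. On the new boundary, $|1-zM|$ is at least half the original minimum. By Rouché's theorem, the new disc contains a root of $1-zM$.

Compactness of $\mathcal Z$ and (R) now give $\eta_1>0$ and $L\ge2$ with the following property. For every $z\in\mathcal Z$ and $\omega\in\mathbb R$, the rectangle

$$
Q_\omega=\{\lambda:1/L\le\Re\lambda\le L,\ |\Im\lambda-\omega|\le L\}
$$

contains a disc in which $1-zM$ has a root and on whose boundary $|1-zM|\ge\eta_1$.

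By (3) and (5), for $\Re\lambda>0$ and $|\lambda|\ge1$,

$$
\frac{H_F(\lambda)}{\lambda^{n+q}d_F(\lambda)}=1-M(\lambda)F(\lambda)+O(1/|\lambda|).
$$

Choose $\omega_0$ so that the remainder is less than $\eta_1/2$ on $Q_\omega$ whenever $|\omega|\ge\omega_0$. Take $\omega\in E$ with $|\omega|\ge\omega_0$, and put $z=F(1+\jmath\omega)$. If $|M|\,|F-z|\le\eta_1/2$ held throughout $Q_\omega$, Rouché's theorem would give an unstable root of $H_F$. Since $M$ is bounded and $Q_\omega$ is convex with fixed diameter, we conclude that $|F'|\ge\eta_2$ somewhere in $Q_\omega$, for a constant $\eta_2>0$.

*Step 3: counting area.* For these $\omega$, the mean value inequality on a disc of radius $1/L$ gives

$$
\iint_{\Re\lambda>0,\ |\Im\lambda-\omega|<L+1}|F'|^2\ge\frac{\pi\eta_2^2}{L^2}.
$$

The function $F$ maps the right half-plane into $\{|z|\le\kappa\}$ and takes each value at most $\nu$ times. Hence $\iint_{\Re\lambda>0}|F'|^2\le\pi\kappa^2\nu$. Integration over $\omega\in E$ with $|\omega|\ge\omega_0$ gives

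$$
\Big(\frac{\eta_0}{T}-2\omega_0\Big)\frac{\eta_2^2}{L^2}\le2(L+1)\kappa^2\nu .
$$

The assertion follows. $\square$

## 4 Strong stability

We now construct filters that meet the bounds of Section 3. Section 4.1 gives a stability criterion, Section 4.2 treats the undelayed part of the derivative loop, and Section 4.3 adds a correction for the input delays.

### 4.1 A criterion for strong stability

Implementation errors are modelled by matrix functions $R_i(\lambda;r)$, $i=1,2,3$, that are meromorphic in $\lambda$. We require that they tend to the identity uniformly on compact sets as $r\to0+$. We also require that they are bounded, uniformly for small $r$, on some half-plane $\overline\Pi_{c_0}$ with $c_0>0$. This class contains the perturbations of [1, Assumption 4.2]. They enter (3) through the substitutions

$$
B(\lambda)\to B(\lambda)R_1(\lambda;r_1),\qquad K_d\to K_dR_2(\lambda;r_2),\qquad C\to R_3(\lambda;r_3)C.
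$$

**Definition 4.1** (after [1]). A loop is *strongly stable* if, for each such triple, the perturbed loop is exponentially stable for all sufficiently small $r_1,r_2,r_3>0$.

The following fact uses the argument of [1, Proposition 4.4], which does not require the filter to be stable.

**Proposition 4.2.** *An exponentially stable filtered loop is strongly stable.*

*Proof.* In (3), add $\mathcal BC_f$ times the second block row to the first. This gives $H_F(\lambda)=\det(\lambda I-\mathcal L(\lambda))$, where

$$
\mathcal L=\begin{bmatrix}\mathcal A+\mathcal BC_fB_f\mathcal C&\mathcal BC_fA_f\\B_f\mathcal C&A_f\end{bmatrix}.
$$

Choose $c\in(0,c_0)$ such that $H_F$ has no root in $\overline\Pi_c$. On this half-plane, the perturbed $\mathcal L$ is bounded by a constant $\Xi$ for all small $r_i$. Every perturbed root there thus satisfies $|\lambda|\le\Xi$. On the compact set $\overline\Pi_c\cap\{|\lambda|\le\Xi\}$, the perturbed determinant converges uniformly to the nonvanishing function $H_F$. For small $r_i$ it therefore has no root in $\overline\Pi_c$. $\square$

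The same proof covers small changes of the system matrices and of the delays.

Call a filter $\Phi(s)=C_\phi(sI-A_\phi)^{-1}B_\phi$ a *prototype* if it has no imaginary poles and

$$
A_c=A_\phi+B_\phi M_0C_\phi
$$

is Hurwitz. Its standard stable coprime factors are $N(s)=C_\phi(sI-A_c)^{-1}B_\phi$ and $D(s)=I+M_0N(s)$. Direct computation gives

$$
\Phi=ND^{-1},\quad D^{-1}=I-M_0\Phi,\quad \det D(s)=\frac{\det(sI-A_\phi)}{\det(sI-A_c)},\quad N(0)=D(0)=(I-M_0)^{-1}. \tag{6}
$$

Write $N_T(\lambda)=N(T\lambda)$, $D_T(\lambda)=D(T\lambda)$ and

$$
W_T=D_T-MN_T=I-(M-M_0)N_T. \tag{7}
$$

We use filters of the form

$$
F_T(\lambda)=\Phi(T\lambda)+G_T(\lambda)\big(I-M_0\Phi(T\lambda)\big)=(N_T+G_T)D_T^{-1}, \tag{8}
$$

where $G_T$ is real, rational and strictly proper, with $G_T(0)=0$. To realize (8), let $\zeta_0$ be the output of the scaled prototype. Feed $\dot y-M_0\zeta_0$ into a minimal realization of $G_T$, and add the result to $\zeta_0$. The state matrix is block triangular, so the poles of $F_T$ are the eigenvalues of $A_\phi/T$ together with the poles of $G_T$.

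**Proposition 4.3.** *Let $\Phi$ be a prototype and $0<c<-\alpha_0$. Suppose that, on $\overline\Pi_c$, the functions $G_T$ are uniformly bounded, tend to zero uniformly on compact subsets as $T\to0$, and satisfy*

$$
|\det(W_T-MG_T)|\ge\eta>0 \tag{9}
$$

*with $\eta$ independent of small $T$. Then, for all sufficiently small $T$, the loop with filter (8) has no root in $\overline\Pi_c$ and is strongly stable.*

*Proof.* Let $d_G$ be the characteristic polynomial of the realization of $G_T$. By (3), (6) and a Schur complement,

$$
H_{F_T}=\det(\lambda I-A_c/T)\,d_G\,\widetilde H_T,\qquad
\widetilde H_T=\det\begin{bmatrix}\lambda I-\mathcal A&-\lambda\mathcal B(N_T+G_T)\\-\mathcal C&D_T\end{bmatrix}.
$$

For small $T$, the first two factors have no root in $\overline\Pi_c$, and $\mathcal A,\mathcal B,N_T,D_T$ are uniformly bounded there. Divide the first block row by $\lambda$. For $|\lambda|\ge1$ this gives

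$$
\lambda^{-(n+q)}\widetilde H_T=\det(W_T-MG_T)+O(1/|\lambda|).
$$

By (9), the roots in $\overline\Pi_c$ lie in a compact subset independent of $T$. On this subset, $\widetilde H_T\to H_0/\delta$ uniformly, and $H_0$ does not vanish. Hence there are no such roots for small $T$. Proposition 4.2 completes the proof. $\square$

If $M\equiv M_0$, then $W_T=I$ and we may take $G_T=0$. The filter $I/(1+s)$ is a prototype exactly when $M_0-I$ is Hurwitz. This recovers [1, Proposition 4.4].

### 4.2 Construction of a prototype

We use Sourour's theorem [10] over the real field. It states that an invertible, nonscalar real $\nu\times\nu$ matrix can be factored as $PQ$, with $P$ and $Q$ real and having any prescribed real eigenvalues, provided that the product of these $2\nu$ numbers equals its determinant.

**Proposition 4.4.** *There is a prototype with poles $-1,\dots,-1,-\operatorname{sgn}\delta$. Its order is $p+1$ if $M_0$ is exceptional, and $p$ otherwise.*

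*Proof.* In the exceptional case, put $\nu=p+1$ and $J=[\,I_p\ \ 0\,]^{\mathsf T}$. Otherwise put $\nu=p$ and $J=I_p$. The matrix $X=I_\nu-JM_0J^{\mathsf T}$ has determinant $\delta$.

We factor $X=PQ$, where $P$ has eigenvalues $1,\dots,1,\operatorname{sgn}\delta$ and all eigenvalues of $Q$ equal $|\delta|^{1/\nu}$. If $X$ is nonscalar, Sourour's theorem applies. This includes the exceptional case, where $X=\operatorname{diag}((1-\mu)I_p,1)$. If $X$ is scalar, then it is a positive multiple of the identity or $\nu=1$, and we take $P=(\operatorname{sgn}\delta)I$.

Set

$$
A_\phi=-P^{-1},\qquad B_\phi=P^{-1}J,\qquad C_\phi=J^{\mathsf T}.
$$

Then $\Phi(0)=J^{\mathsf T}J=I_p$, the poles are as stated, and $A_c=-P^{-1}X=-Q$ is Hurwitz. $\square$

### 4.3 Strongly stable closed loop

With input delays, $\det W_T$ may have roots in the right half-plane. We remove them with the help of two published results.

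**(T)** Treil [12]. Let $f,g$ be holomorphic on the unit disc, with $|f|,|g|\le1$ and $|f|+|g|\ge\eta>0$. Then there is a holomorphic $h$ such that $h$ and $1/(f+gh)$ are bounded by a constant depending only on $\eta$. By conformal mapping, the same holds on a half-plane.

**(V)** Vaserstein [13]. A unital ring has *stable rank one* if $fx+gy=1$ implies that $f+gh$ is invertible for some $h$. If a ring has this property, so does its ring of $p\times p$ matrices.

To return to finite-dimensional filters we need the following lemma, which is proved in Appendix A. We write $f^\#(\lambda)=\overline{f(\bar\lambda)}$, with entrywise conjugation.

**Lemma 4.5.** *Let $0<c<c_1<c_2$. For small $T$, let $\widetilde G_T=\widetilde G_T^\#$ be holomorphic $p\times p$ matrix functions on $\Pi_{c_2}$ with $\|\widetilde G_T(\lambda)\|\le\Gamma/(1+T|\lambda|)$. For every $\varepsilon>0$ there are real, strictly proper rational matrices $S_T$ such that:*

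1. *$\|S_T-\widetilde G_T\|\le\varepsilon$ on $\overline\Pi_c$;*
2. *$S_T$ has McMillan degree $O(1/T)$, and its poles lie on $\Re\lambda=-c_1$;*
3. *$\|S_T(\jmath\omega)\|=O(1/(1+T|\omega|))$.*

*The implied constants may depend on $\varepsilon$.*

We can now prove the main result.

**Theorem 4.6.** *Assume that the loop (1)–(2) is well-posed and exponentially stable, and let $0<c<-\alpha_0$. There is a low-pass family $F_T$ with the following properties for all sufficiently small $T$.*

1. *The filtered loop is strongly stable, and its characteristic roots satisfy $\Re\lambda<-c$.*
2. *If $\delta>0$, the filter is stable. If $\delta<0$, its only pole in the closed right half-plane is a simple pole at $1/T$, and no stable filter stabilizes the loop.*
3. *The order of $F_T$ is $O(1/T)$. If $M(\lambda)\equiv M_0$, in particular if there are no input delays, then $F_T(\lambda)=\Phi(T\lambda)$ for a fixed $\Phi$ of order $p$, or of order $p+1$ when $M_0$ is exceptional.*

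*Proof.* The negative statement in item 2 is Proposition 3.1. Take the prototype of Proposition 4.4. If $M\equiv M_0$, Proposition 4.3 with $G_T=0$ proves the theorem.

In the general case, fix $c<c_1<c_2<-\alpha_0$. Steps 1–4 take place on $\Pi_{c_2}$.

*Step 1: location of the possible roots of $\det W_T$.* We first verify the standard fact that

$$
\inf_{\Pi_{c_2}}|\det(I-M(\lambda))|>0. \tag{10}
$$

The determinant tends uniformly to $\delta$ as $\Re\lambda\to\infty$. If (10) failed, compactness would give a real $\sigma_0\ge-c_2$ and a limit $(\theta_k)$ of vectors $(e^{-\jmath\omega\tau_k})$ for which

$$
\Delta(\lambda)=\det\Big(I-\sum_kCB_kK_d\theta_ke^{-\lambda\tau_k}\Big)
$$

vanishes at $\sigma_0$. By (R), this limit is also obtained along a sequence $\omega_l\to\infty$. Then $H_0(\lambda+\jmath\omega_l)/(\lambda+\jmath\omega_l)^{n+q}\to\Delta(\lambda)$ locally uniformly. Since $\Delta(+\infty)=\delta\ne0$, Hurwitz's theorem gives roots of $H_0$ whose real parts tend to $\sigma_0>\alpha_0$. This contradiction proves (10).

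For small $T$, (6) and (7) give the two estimates

$$
W_T=I+O\Big(\frac{e^{-\tau_1\Re\lambda}}{1+T|\lambda|}\Big),\qquad W_T=(I-M)(I-M_0)^{-1}+O(T|\lambda|).
$$

Together with (10), they provide constants $\sigma,a>0$ and $b>3a$ such that $|\det W_T|$ is uniformly bounded away from zero whenever $\Re\lambda\ge\sigma$, $T|\lambda|\le3a$ or $T|\lambda|\ge b$. For small $T$, all remaining points belong to

$$
\Sigma_T=\{\lambda\in\Pi_{c_2}:\Re\lambda\le\sigma,\ 2a\le T|\Im\lambda|\le b\}.
$$

For $\lambda\in\Sigma_T$, the point $T\lambda$ is within $O(T)$ of the segments $\pm\jmath[2a,b]$. Since the prototype has no imaginary poles, (6) shows that $|\det D_T|$ is uniformly bounded away from zero on $\Sigma_T$.

*Step 2: a holomorphic frequency window.* The entire function

$$
\psi(\lambda)=\Big(\frac{1-e^{-\lambda}}{\lambda}\Big)^2=\int_0^2(1-|t-1|)e^{-\lambda t}\,dt
$$

is $O(1/(1+|\lambda|^2))$ on $\Pi_{c_2}$. Fourier inversion at $t=1$ gives

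$$
\frac1{2\pi}\int_{\mathbb R}\psi(\lambda-\jmath\omega)e^{-\jmath\omega}\,d\omega=e^{-\lambda}.
$$

Define

$$
\beta_T(\lambda)=\frac1{2\pi}\int_{a/T}^{2b/T}\psi(\lambda-\jmath\omega)e^{-\jmath\omega}\,d\omega .
$$

For a measurable set $\Omega\subset\mathbb R$ and $\rho=\operatorname{dist}(\lambda,\jmath\Omega)$, we have

$$
\int_\Omega\frac{d\omega}{1+|\lambda-\jmath\omega|^2}\le\int_{\mathbb R}\frac{2\,dv}{2+\rho^2+v^2}=\frac{2\pi}{\sqrt{2+\rho^2}}.
$$

Applying this to $[a/T,2b/T]$ gives

$$
\beta_T=O\Big(\frac1{1+T|\lambda|}\Big)\ \text{ on }\Pi_{c_2},\qquad \beta_T=O(T)\ \text{ for }\Im\lambda\le\frac a{2T}. \tag{11}
$$

Applying it to the complement gives $\beta_T=e^{-\lambda}+O(T)$ on the upper half of $\Sigma_T$. Hence $\gamma_T=\beta_T+\beta_T^\#$ satisfies $|\gamma_T|\ge e^{-\sigma}/2$ on all of $\Sigma_T$ for small $T$. By Step 1, there are $T_0,\eta_1>0$ such that

$$
|\det W_T|+|\gamma_T\det D_T|\ge\eta_1\qquad\text{on }\Pi_{c_2},\quad 0<T<T_0. \tag{12}
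$$

*Step 3: removal of the roots.* Let $\mathcal H$ be the ring of families $(f_T)_{0<T<T_0}$ of holomorphic functions on $\Pi_{c_2}$ that are bounded uniformly in $T$ and $\lambda$. No continuity in $T$ is required. Because the bounds in (T) are uniform, $\mathcal H$ has stable rank one. By (V), so does $\mathcal H^{p\times p}$.

We omit the index $T$ for elements of these rings. By (12) and (T), there is an $h\in\mathcal H$ for which $v=\det W+h\gamma\det D$ is invertible. Since $D=W+MN$,

$$
vI=W\,(\operatorname{adj}W+h\gamma\operatorname{adj}D)+\gamma M\,(hN\operatorname{adj}D).
$$

After division by $v$, stable rank one provides a $Z\in\mathcal H^{p\times p}$ such that $W-\gamma MZ$ is invertible. Thus $Z_T$ is uniformly bounded and, for some $\eta>0$,

$$
|\det(W_T-\gamma_TMZ_T)|\ge4\eta\qquad\text{on }\Pi_{c_2}.
$$

*Step 4: real coefficients.* Put $\widetilde G_T=\beta_TZ_T+(\beta_TZ_T)^\#$. For $\Im\lambda\ge0$, (11) gives

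$$
\widetilde G_T-\gamma_TZ_T=\beta_T^\#(Z_T^\#-Z_T)=O(T).
$$

For small $T$, we therefore have

$$
|\det(W_T-M\widetilde G_T)|\ge2\eta \tag{13}
$$

when $\Im\lambda\ge0$. The functions $W_T$, $M$ and $\widetilde G_T$ are invariant under $\#$, so (13) holds on all of $\Pi_{c_2}$. Moreover, (11) gives a constant $\Gamma$ such that

$$
\|\widetilde G_T(\lambda)\|\le\frac{\Gamma}{1+T|\lambda|},\qquad \widetilde G_T=O(T)\ \text{ for }T|\lambda|\le a/2. \tag{14}
$$

*Step 5: finite order and normalization.* Take $S_T$ from Lemma 4.5. For a constant $0<\vartheta\le a/4$, set

$$
\ell_T(\lambda)=\frac{\vartheta}{T\lambda+\vartheta},\qquad G_T=(1-\ell_T)S_T .
$$

If $T<\vartheta/(2c)$, then on $\overline\Pi_c$ we have $|\ell_T|\le2$ and $|1-\ell_T|\le2T|\lambda|/\vartheta$. Also, $|\ell_T|\le4\vartheta/a$ when $T|\lambda|\ge a/2$. From (14) and the identity

$$
G_T-\widetilde G_T=(1-\ell_T)(S_T-\widetilde G_T)-\ell_T\widetilde G_T
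$$

we obtain

$$
\|G_T-\widetilde G_T\|\le3\varepsilon+4\Gamma\vartheta/a+O(T)\qquad\text{on }\overline\Pi_c .
$$

All matrices in (13) are uniformly bounded. We can therefore fix $\varepsilon$ and $\vartheta$ so small that (9) holds for all small $T$. Furthermore, $G_T$ is uniformly bounded and $G_T=O(T|\lambda|)$ on $\overline\Pi_c$. Proposition 4.3 now proves item 1 for the filter (8).

The poles of $G_T$ lie at $-\vartheta/T$ or on $\Re\lambda=-c_1$, and its degree exceeds that of $S_T$ by at most $p$. This proves items 2 and 3.

Finally, $\Phi(T\lambda)$ satisfies (4), and $I-M_0\Phi$ is bounded on the imaginary axis. On that axis, $G_T$ is both $O(T|\omega|)$ and $O(1/(1+T|\omega|))$. Hence (8) satisfies (4). $\square$

**Remark 4.7.** The bound $O(1/T)$ describes the worst case. No correction is needed whenever (9) holds with $G_T=0$. For example, a first-order filter suffices when one delay is common to all inputs [1, Section 6.1]. $\diamond$

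### 4.4 Illustration of the theory

The first example shows that a stable filter can succeed even when every eigenvalue of $M_0$ violates the Hurwitz hypothesis.

**Example 4.8.** Take two uncoupled copies of the plant in Example 2.3, with $K_p=-2I$ and $K_d=\operatorname{diag}(-2,-3)$. Both ideal loops are stable. By Proposition 3.1, neither loop on its own admits a stable filter.

For the pair, however, $M_0=\operatorname{diag}(2,3)$ and $\delta=2$. Consider

$$
T\dot\zeta=\Lambda(\dot y-\zeta),\qquad\Lambda=\begin{bmatrix}5&4\\-4&-3\end{bmatrix}.
$$

Both filter poles equal $-1/T$. The matrix $A_c=-\Lambda(I-M_0)$ has trace $-1$ and determinant $2$, so it is Hurwitz. By Proposition 4.3, the loop is strongly stable for small $T$. The filter $I/(1+T\lambda)$ has the same poles, but it is destabilizing for every $T>0$. $\diamond$

The second example shows that the order bound is attained.

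**Example 4.9.** Consider

$$
\dot x(t)=-x(t)-2.7\,u(t-1)-2.43\,u(t-2)-0.729\,u(t-3),\qquad y=x,\qquad u=y+\dot y .
$$

Here

$$
M(\lambda)=1-(1+0.9e^{-\lambda})^3,\qquad H_0(\lambda)=(\lambda+1)(1+0.9e^{-\lambda})^3 .
$$

Thus $M_0=0$, $\delta=1$ and $\alpha_0=\ln0.9<0$. The moduli of the coefficients of $M$ sum to more than one, so arbitrarily small changes in the delays can destabilize the ideal loop [3].

Choose $\lambda_*$ with $1+0.9e^{-\lambda_*}=\tfrac12e^{\jmath\pi/3}$. Then $|0.9e^{-\lambda_*}|=\sqrt3/2<0.9$, so $\Re\lambda_*>0$, and $M(\lambda_*)=9/8$.

By Proposition 3.3, every stable low-pass family of bounded order fails for all small $T$. By Theorem 4.6, a stable low-pass family of order $O(1/T)$ gives strong stability. The optimal growth of the order for this loop is therefore $\Theta(1/T)$. $\diamond$

## 5 Design procedure for strongly stabilizing controllers

Theorem 4.6 allows the eigenvalue constraint to be dropped from the procedure of [1, Section 5]. The design steps become the following.

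1. Find gains for which the ideal loop is well-posed and exponentially stable. If the filter must be stable, also require $\delta>0$.
2. Compute a prototype from the factorization in Proposition 4.4. Only $CB_0K_d$ is needed.
3. If (9) fails with $G_T=0$, add a correction as in (8). By the proof of Theorem 4.6 and Appendix A, one exists in the form
$$
G_T(\lambda)=\frac{T\lambda}{T\lambda+\vartheta}\sum_l\frac{Y_l}{\lambda+c_1-\jmath\omega_l},
$$
with $O(1/T)$ equally spaced frequencies $\omega_l$.
4. Choose $T$ small enough for the filtered loop to be exponentially stable. Strong stability then follows from Proposition 4.2.

Without input delays, step 3 is never needed. With input delays, we have proved that suitable residues $Y_l$ exist, but we have not given a numerical method for finding them.

## 6 Concluding remarks

For well-posed, exponentially stable PID loops with state and input delays, a finite-dimensional derivative filter can always restore strong stability. The sign of $\det(I-B_0K_dC)$ decides whether this filter can be stable. State delays do not affect the order of the constructed filter. Several input delays, in contrast, can force the order of a stable low-pass family to grow in proportion to the cut-off frequency.

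The filters depend on the loop. As in [1], the tolerated implementation error depends on $T$, and we have estimated neither this margin nor the constant $\kappa$ in (4). Ill-posed loops, for which $\delta=0$, are not covered.

## Appendix A. Proof of Lemma 4.5

Put $g(\omega)=\widetilde G_T(-c_1+\jmath\omega)$. Then $\|g\|\le\Gamma$ and $\int_{\mathbb R}\|g\|^2\,d\omega\le2\Gamma^2/T$. Since $\widetilde G_T$ decays at infinity, Cauchy's formula gives

$$
\widetilde G_T(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{g(\omega)}{\lambda+c_1-\jmath\omega}\,d\omega,\qquad\lambda\in\overline\Pi_c .
$$

**Truncation.** For $L\ge1$, let $\chi(\omega)=\max\{0,1-T|\omega|/L\}$. Define $\widehat G_T$ by the same integral with $\chi g$ in place of $g$. Writing $w=\Im\lambda$, we have

$$
\widehat G_T(\lambda)-\chi(w)\widetilde G_T(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{\chi(\omega)-\chi(w)}{\lambda+c_1-\jmath\omega}\,g(\omega)\,d\omega .
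$$

The scalar kernel has modulus at most $\min\{T/L,\,1/|\omega-w|\}$, and the square of this bound has integral $4T/L$. By the Cauchy–Schwarz inequality, the right-hand side has norm at most $\Gamma/\sqrt L$. In addition, $(1-\chi(w))\|\widetilde G_T(\lambda)\|\le\Gamma/L$. Hence

$$
\|\widehat G_T-\widetilde G_T\|\le2\Gamma/\sqrt L\qquad\text{on }\overline\Pi_c.
$$

**Discretization.** Let $0<h\le c_1-c$. For $l\in\mathbb Z$, let $I_l=[lh,(l+1)h)$, with midpoint $\omega_l$. Define

$$
Y_l=\frac1{2\pi}\int_{I_l}\chi g\,d\omega,\qquad S_T(\lambda)=\sum_l\frac{Y_l}{\lambda+c_1-\jmath\omega_l}.
$$

For $\omega\in I_l$ and $\lambda\in\overline\Pi_c$, we have $|\lambda+c_1-\jmath\omega_l|\ge\frac12|\lambda+c_1-\jmath\omega|$. The two Cauchy kernels therefore differ by at most $h/|\lambda+c_1-\jmath\omega|^2$. Integration gives

$$
\|S_T-\widehat G_T\|\le\frac{\Gamma h}{2(c_1-c)}\qquad\text{on }\overline\Pi_c.
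$$

Choosing $L$ large and $h$ small, independently of $T$, proves item 1.

At most $2L/(Th)+2$ residues are nonzero, and each has rank at most $p$. The terms with indices $l$ and $-l-1$ have conjugate poles and residues, so $S_T$ is real. This proves item 2.

Finally, $\sum_l\|Y_l\|\le\Gamma L/(\pi T)$, and every nonzero term has $|\omega_l|\le L/T+h$. Thus $\|S_T(\jmath\omega)\|=O(1/(T|\omega|))$ for $|\omega|\ge2(L/T+h)$. For the remaining frequencies, $T|\omega|$ is bounded and $\|S_T(\jmath\omega)\|\le\Gamma+\varepsilon$. This proves item 3. $\square$
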